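# A SHORT PROOF FOR THE ADJUSTABLE ROBUST 1-MEDIAN LOCATION PROBLEM ON A TREE

Claude

*Autonomous unpublished manuscript*

**Abstract** Shigeno showed that the adjustable robust 1-median problem on a tree with vertex set $V$ and a finite scenario set $S$ is solvable in $O(|S|^2|V|)$ time. We give a short proof that uses no outside result: after a linear time preprocessing, it suffices to merge sorted lists. The proof covers the absolute and deviation criteria, weights and exchange costs of any sign, and asymmetric exchange costs. For nonnegative weights and nonnegative exchange costs we also give a short proof of the bound $O(|S||V|)$, whose only outside ingredient is linear time median selection.

**Keywords:** Discrete optimization, robust optimization, tree location, upper envelope

## 1. Introduction

A facility must often be placed before its demands and travel costs are known. Robust discrete optimization, as presented by Kouvelis and Yu [9], describes the unknown data by scenarios and judges a decision by its worst scenario. Ben-Tal et al. [2] studied linear programs in which part of the decision can be postponed. Shigeno [11] proposed a model in which the whole decision can be revised, at a price, once the scenario is revealed. For the 1-median problem on a tree, that paper obtains an $O(|S|^2|V|)$ algorithm in general, and an $O(|S||V|)$ algorithm for nonnegative weights and positive exchange costs. We know of no other proof of either bound.

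The general bound is proved in [11] as follows. Case analyses on slopes show that the cost of a scenario along an edge is a minimum of three linear functions, and a two-pass recursion computes these functions. Each edge is then cut into as many as $2|S|+1$ intervals, and a linear time minimax procedure from [9] is called on every interval. The faster bound requires, in addition, a strict quasi-convexity lemma, a centroid search, and a pruning procedure based on quartiles for functions that may cross three times.

We keep the three-term formula and the recursion, which are due to [11], but derive them with no case analysis on slopes. The remaining steps are replaced.

- In the general case the minimax procedure is not needed. We combine the scenarios as in merge sort, and counting pairs of lines already gives the required bound.
- In the nonnegative case quasi-convexity and the centroid search are not needed, since there is time to solve every edge. On an edge we pair lines instead of functions. Each pair then crosses at most once, and one median test per round suffices.

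The techniques themselves are classical. Reduction to vertices goes back to Hakimi [7], comparison of the weights on the two sides of an edge appears in Goldman [6], merging of envelopes in Atallah [1], and pruning of paired lines in Dyer [5] and Megiddo [10]. The purpose of this paper is to show that they give both bounds quickly. We prove each of them in the form in which it is used.

## 2. Adjustable Robust Optimization

Let $X$ be a set of solutions, feasible under every scenario of a finite nonempty set $S$. Under scenario $s$, a solution $y$ costs $f^s(y)$, and replacing $x$ by $y$ incurs an *exchange cost* $c^s(x,y)$. After the best revision, the cost of an initial choice $x$ is
$$Z^s(x)=\min_{y\in X}\bigl(f^s(y)+c^s(x,y)\bigr).$$
The absolute and deviation problems of [11] are
$$(\mathrm{ARO})_A\quad \min_{x\in X}\max_{s\in S}Z^s(x),\qquad\qquad
(\mathrm{ARO})_D\quad \min_{x\in X}\max_{s\in S}\Bigl(Z^s(x)-\min_{y\in X}f^s(y)\Bigr).$$
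We treat them together by minimizing
$$Z(x)=\max_{s\in S}\bigl(Z^s(x)-b^s\bigr),$$
where $b^s=0$ for $(\mathrm{ARO})_A$ and $b^s=\min_{y\in X}f^s(y)$ for $(\mathrm{ARO})_D$.

## 3. The 1-median Problem on a Tree

### 3.1. Problem formulation

Let $G=(V,T)$ be a tree with at least one edge, and let $X$ be the set of its points, including the inner points of edges. A scenario $s$ assigns a real weight $w^s(v)$ to each vertex. To each edge $(p,q)$ it assigns a length $d^s(p,q)>0$ and real exchange costs $c^s(p,q)$ and $c^s(q,p)$, one for each direction.

Traversing a fraction of an edge contributes that fraction of its length and of its exchange cost. Summing along the unique path from $x$ to $y$ defines $d^s(x,y)$ and $c^s(x,y)$. The cost of a location $y$ is
$$f^s(y)=\sum_{v\in V}w^s(v)\,d^s(v,y).$$
Arithmetic operations and comparisons take unit time. A function $t\mapsto \alpha t+\beta$ is called *linear*, or a *line*.

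### 3.2. Algorithm for the general case

For adjacent vertices $p$ and $q$, let $V_{pq}$ be the set of vertices that remain connected to $p$ when the edge $(p,q)$ is deleted. Put
$$W^s_{pq}=\sum_{v\in V_{pq}}w^s(v),\qquad F^s_{pq}=\min_{y\in V_{pq}}\bigl(f^s(y)+c^s(p,y)\bigr).$$
For $t\in[0,1]$, let $x_t$ be the point at fraction $t$ of the way from $p$ to $q$. Moving from $p$ to $x_t$ increases the distance to each vertex of $V_{pq}$ by $t\,d^s(p,q)$, and decreases the distance to every other vertex by the same amount. Hence
$$f^s(x_t)=f^s(p)+t\,d^s(p,q)\bigl(W^s_{pq}-W^s_{qp}\bigr).\tag{3.1}$$
In particular, $f^s$ is linear on every edge and attains its minimum at a vertex.

**Lemma 3.1** *For every edge $(p,q)$, scenario $s$ and $t\in[0,1]$,*
$$Z^s(x_t)=\min\bigl\{\,f^s(x_t),\ \ F^s_{pq}+t\,c^s(q,p),\ \ F^s_{qp}+(1-t)\,c^s(p,q)\,\bigr\}.\tag{3.2}$$

*Proof.* The vertices and $x_t$ cut $G$ into segments, on each of which $f^s(y)+c^s(x_t,y)$ is linear in $y$. Its minimum is therefore attained at $y=x_t$, at some $y\in V_{pq}$, or at some $y\in V_{qp}$. Paths from $x_t$ enter $V_{pq}$ at $p$ and $V_{qp}$ at $q$, so these three choices give the three terms. $\square$

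**Lemma 3.2** *For one scenario $s$, all the values $f^s(p)$, $W^s_{pq}$ and $F^s_{pq}$ can be computed in $O(|V|)$ time.*

*Proof.* Root $G$ at a vertex $r$. Summing weights from the leaves upward gives all $W^s_{pq}$, because $W^s_{pq}+W^s_{qp}$ is the total weight. One traversal gives the distances from $r$, and hence $f^s(r)$. Equation (3.1) with $t=1$ then gives $f^s$ at the other vertices.

The set $V_{pq}$ consists of $p$ and the sets $V_{vp}$ for the neighbors $v\ne q$ of $p$. Thus $F^s_{pq}$ is the minimum of the list
$$f^s(p),\qquad c^s(p,v)+F^s_{vp}\quad(v\text{ adjacent to }p)$$
with the entry for $v=q$ omitted. A pass from the leaves upward evaluates this whenever $q$ is the parent of $p$. Now visit the vertices from the root downward. When $p$ is reached, its whole list is known, and its two smallest entries give $F^s_{pq}$ for every neighbor $q$. Each pass spends $O(\deg p)$ time at $p$. $\square$

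By (3.1) and (3.2), the restriction of $Z$ to an edge has the form considered in the next lemma. We store a piecewise linear function as the list of its maximal linear pieces, from left to right.

**Lemma 3.3** *If each of $h_1,\dots,h_k:[0,1]\to\mathbb R$ is given as a minimum of three lines, then $h=\max_i h_i$ has $O(k^2)$ pieces and can be computed in $O(k^2)$ time.*

*Proof.* The $3k$ lines have at most $\binom{3k}{2}$ crossings of nonparallel pairs. Between consecutive crossings the order of the lines is fixed, so $h$ is linear there. This bounds the number of pieces.

By repeating a function, assume that $k$ is a power of two. The case $k=1$ takes constant time. For $k>1$, compute recursively the maximum of each half of the functions, and merge the two sorted lists of breakpoints. On each resulting interval both maxima are linear, so $h$ has at most two pieces there, found in constant time. Finally join adjacent pieces that lie on the same line.

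Both lists have length $O(k^2)$ by the first paragraph. Hence, for some constant $C$, the running time satisfies $\tau(1)\le C$ and $\tau(k)\le 2\tau(k/2)+Ck^2$. Induction gives $\tau(k)\le 2Ck^2$. $\square$

The algorithm is as follows.

- A1: For every scenario $s$, compute the values in Lemma 3.2 and the constant $b^s$.
- A2: On every edge, compute $Z$ by applying Lemma 3.3 to the functions $t\mapsto Z^s(x_t)-b^s$, $s\in S$.
- A3: Among the endpoints of all the pieces found, return one where $Z$ is smallest.

**Theorem 3.1** *For arbitrary real weights and arbitrary real, possibly asymmetric, exchange costs on the edges, both $(\mathrm{ARO})_A$ and $(\mathrm{ARO})_D$ for the 1-median problem on a tree are solvable in $O(|S|^2|V|)$ time.*

*Proof.* A linear piece is minimized at an endpoint, so the output is optimal. Line A1 takes $O(|S||V|)$ time, since $b^s$ is either $0$ or $\min_{v\in V}f^s(v)$. Lines A2 and A3 take $O(|S|^2)$ time for each of the $|V|-1$ edges. $\square$

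**Remark.** The bound improves if one is willing to cite a stronger tool. Hershberger [8] computes the upper envelope of $n$ line segments in the plane in $O(n\log n)$ time. By (3.2), the graph of $Z$ on an edge is the upper envelope of at most $3|S|$ segments. Using that algorithm in Line A2 gives $O(|S||V|\log|S|)$ time for $|S|\ge2$.

### 3.3. A faster algorithm for nonnegative data

When the data are nonnegative, each scenario is monotone on each edge.

**Lemma 3.4** *If $w^s$ and $c^s$ are nonnegative, then on every edge $(p,q)$ the function $t\mapsto Z^s(x_t)$ is monotone and is the minimum of two of the lines in (3.2). These two lines are determined by comparing $W^s_{pq}$ with $W^s_{qp}$.*

*Proof.* By symmetry, assume that $W^s_{pq}\ge W^s_{qp}$. Let $y\in V_{qp}$. Every edge $(u,v)$ of the path from $p$ to $y$, taken in that direction, satisfies $V_{uv}\supseteq V_{pq}$. Therefore
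$$W^s_{uv}\ge W^s_{pq}\ge W^s_{qp}\ge W^s_{vu}.$$
By (3.1), $f^s$ is nondecreasing along this path, which contains $x_t$. Thus $f^s(x_t)\le f^s(y)+c^s(x_t,y)$, and the third term of (3.2) can be dropped. The other two terms are nondecreasing in $t$. $\square$

We use the following result of Blum et al. [3]: among $n$ numbers one can find, in $O(n)$ time, a number $m$ such that at least half of them are at most $m$ and at least half are at least $m$.

**Lemma 3.5** *If each of $h_1,\dots,h_k:[0,1]\to\mathbb R$ is monotone and is given as a minimum of two lines, then a minimizer of $h=\max_i h_i$ can be found in $O(k)$ time.*

*Proof.* We maintain a closed interval $I$ containing a minimizer of $h$, and a subfamily of the $h_i$ whose maximum equals $h$ on $I$. Each member is represented on $I$ as a minimum of one or two lines. Let $N$ be the total number of stored lines. Initially $I=[0,1]$ and $N=2k$. If $N=1$, return the better endpoint of $I$.

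Otherwise form $\lfloor N/2\rfloor$ disjoint pairs: pair the two lines of each two-line function, and pair the one-line functions among themselves. If the lines of a pair are nonparallel and cross in $I$, assign the crossing point to the pair. Assign the left endpoint of $I$ to every other pair.

Let $m$ be a median of the assigned points, and find a stored function with $h_i(m)=h(m)$. If $h_i$ is nondecreasing, then $h(t)\ge h_i(t)\ge h(m)$ for $t\ge m$, and we replace $I$ by $I\cap[0,m]$. Otherwise $h_i$ is nonincreasing, and we replace $I$ by $I\cap[m,1]$. In either case $I$ still contains a minimizer.

At least half of the pairs now have their assigned point outside the interior of $I$. In each such pair, one line is at least the other throughout $I$. If the pair represents a single function, delete the upper line. If it represents two functions, delete the lower function. The invariant is preserved.

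This round takes $O(N)$ time and deletes at least $\frac12\lfloor N/2\rfloor\ge N/6$ lines. The total time is $O\bigl(\sum_{j\ge0}(5/6)^jk\bigr)=O(k)$. $\square$

**Theorem 3.2** *If all weights and exchange costs are nonnegative, both $(\mathrm{ARO})_A$ and $(\mathrm{ARO})_D$ for the 1-median problem on a tree are solvable in $O(|S||V|)$ time.*

*Proof.* Perform Line A1 in $O(|S||V|)$ time. By Lemma 3.4, on every edge the functions $t\mapsto Z^s(x_t)-b^s$ satisfy the hypothesis of Lemma 3.5. A minimizer of $Z$ on that edge, and its value, are thus found in $O(|S|)$ time. Return the best of these $|V|-1$ points. $\square$

## 4. Conclusion

We have reproved both running time bounds of [11], for the absolute and the deviation criterion. The general bound needs only tree traversals and the merging of lists. The bound for nonnegative data needs one pruning argument on each edge, and it also admits zero exchange costs. The proof of Theorem 3.1 uses the median objective only to obtain costs that are linear on edges, with known vertex values, so it applies to any scenario costs given in that form.
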